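# Counting the Latents Needed by Interventional State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Stimulation drives a neural circuit away from the states it visits spontaneously. Interventional state space models (iSSMs) nevertheless describe the evoked activity with few latents. Here we determine how many are needed for contractive circuits of arbitrary size under random stimulation. With affine emissions, reaching mean squared error $\varepsilon$ on every linear circuit takes $\Theta(\varepsilon^{-\kappa})$ latents, where $\kappa$ is given by an explicit trace equation. Large random rotational circuits attain the corresponding power-law spectrum. As the memory time of the circuit increases, the exponent stays bounded for symmetric circuits, grows logarithmically for general linear circuits, and grows linearly for nonlinear circuits. With emissions of any fixed finite smoothness, finitely many latents instead reproduce every response exactly, and we locate the threshold for the standard stimulation designs.

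## 1. Introduction

Perturbations are informative because they take neural activity to unfamiliar states (Jazayeri & Afraz, 2017). Latent variable models are useful because they confine activity to a few dimensions. The iSSM of Nejatbakhsh & Wang (2025) relies on both properties. It models stimulation as a clamp, which overwrites some coordinates of a low-dimensional linear system. Its authors note the tension. They argue that interventional activity should still have far fewer dimensions than there are neurons, and they conjecture that additional latents keep helping as data accumulate.

We ask how many latents an iSSM needs to reproduce a much larger circuit whose neurons are being clamped. For a linear circuit with additive input, $O(\log(1/\varepsilon))$ dimensions suffice, because each pulse leaves a single decaying trace. A clamp also splits every existing trace into a part that is erased and a part that survives. The traces therefore branch, and the answer depends on the balance between branching and erasure.

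For circuits with memory time $\tau$ and models with affine emissions, we obtain the following counts.

| Circuit class | Latents for error $\varepsilon$ | Exponent as $\tau\to\infty$ |
|---|---|---|
| Linear, symmetric | polynomial in $1/\varepsilon$ | bounded |
| Linear | $\Theta(\varepsilon^{-\kappa})$ | proportional to $\log\tau$ |
| Nonlinear | $\Theta(\varepsilon^{-\kappa_{\rm nl}})$ | proportional to $\tau$ |

In the limit of unlimited data, the worst-case error therefore decreases forever without reaching zero, as the conjecture suggests. With emissions of fixed finite smoothness, it reaches zero at a finite dimension.

## 2. Related Work

**Interventional state space models** Nejatbakhsh & Wang (2025) study identifiability at a given latent dimension. Tolle et al. (2026) extend this to nonlinear dynamics and select the dimension empirically. Neither work bounds the error of modeling a large circuit with a small iSSM.

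**Dimension of neural activity** Stringer et al. (2019) relate power-law spectra to the smoothness and dimension of a neural code. Covariance spectra of noise-driven random networks are computed by Hu & Sompolinsky (2022) and Zavatone-Veth (2026). There, every neuron receives its own noise. Our power law arises from a single on/off input, at any distance from instability.

**Model reduction** An iSSM is a switched affine system. Earlier results on reducing such systems fall into three groups.

**(1) Bounds by singular values.** Balle et al. (2019) and Redmann & Pontes Duff (2021) bound the error by discarded Hankel singular values or Gramian eigenvalues. These bounds leave the rate of decay open.

**(2) Decay estimates.** Fast decay is known for symmetric systems without switching (Penzl, 2000) and for low-rank multiplicative terms (Benner & Breiten, 2013). Clamping a large population is a multiplicative term of unbounded rank.

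**(3) Truncation of the past.** Universality theorems (Boyd & Chua, 1985; Grigoryeva & Ortega, 2018) and the estimator of Sarkar et al. (2019) use a finite window of inputs. Enumerating the windows gives an exponent proportional to $\tau$. We show that the true exponent for clamped linear circuits is exponentially smaller.

## 3. Methods

### 3.1. Circuits under Interventions

**Notation** There are $M$ on/off channels. The available patterns form a set $U\subseteq\{0,1\}^M$ that contains $0$ and at least one other pattern. A circuit of $N$ neurons evolves as

$$x_{t+1}=P_{u_t}F(x_t)+Bu_t,\qquad P_u=\operatorname{diag}\mathbf 1\{Bu=0\}.\tag{1}$$

It is *linear* if $F(x)=Ax$, and *symmetric* if also $A=A^\top$. Vector norms are Euclidean and matrix norms are operator norms.

**Assumption 3.1** (Random stimulation)**.** The inputs are independent draws from a distribution $\pi$ with support $U$.

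**Assumption 3.2** (Fading memory)**.** We have $F(0)=0$, and $F$ is $g$-Lipschitz with $g=e^{-1/\tau}<1$. Also, $\|Bu\|\le1$ for all $u\in U$.

From here on we index inputs by lag. A history is $\mathbf u=(u_1,u_2,\dots)$, with $u_1$ the most recent input, and $\sigma\mathbf u=(u_2,u_3,\dots)$. The *response* $m$ is the unique bounded solution of $m(\mathbf u)=P_{u_1}F(m(\sigma\mathbf u))+Bu_1$. It satisfies $\|m\|\le1/(1-g)$. For a linear circuit,

$$m(\mathbf u)=\sum_{n\ge0}H_nBu_{n+1},\qquad H_n=P_{u_1}A\cdots P_{u_n}A,\quad H_0=I.\tag{2}$$

This is also the trial average when independent centered noise is added to a linear circuit.

An *iSSM with $D$ latents* consists of matrices $\hat A\in\mathbb R^{D\times D}$ and $\hat B\in\mathbb R^{D\times M}$ and an emission $f$. We require only that its series (2) converge in mean square, to a limit $\hat m$.

Let $D_{\rm lin}(\varepsilon)$ be the least $D$ such that every linear circuit, of any size, has an iSSM with at most $D$ latents and affine $f$ satisfying $\mathbb E\|m-f(\hat m)\|^2\le\varepsilon$. Define $D_{\rm sym}$ and $D_{\rm nl}$ in the same way for symmetric circuits and for all circuits. Define $D_{\rm read}$ by asking instead for one readout $c^\top m$ of a linear circuit, where $\|c\|\le1$ and the iSSM may depend on $c$.

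Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend on $\pi$ and $g$, never on $N$. Statements about $\varepsilon$ refer to $\varepsilon\to0$.

### 3.2. The Clamping Exponent

A neuron whose row of $B$ is $r^\top$ has *type* $\chi(u)=\mathbf 1\{r^\top u=0\}$, a function on $U$. List the possible types as $\chi_0\equiv1,\chi_1,\dots,\chi_J$. Type $j$ is clamped with probability $p_j=\pi(\chi_j=0)$. Put $p_*=\min_{j\ge1}p_j\in(0,1)$.

For a probability vector $\nu$ on types, let $G_\nu$ be the positive semidefinite operator on $L^2(\pi)$ with kernel

$$G_\nu(u,u')=\sum_j\nu_j\chi_j(u)\chi_j(u').$$

Define $s$ by

$$\max_\nu\ \operatorname{tr}(g^2G_\nu)^s=1,\tag{3}$$

and put $\alpha=1/s$ and $\kappa=s/(1-s)$. Throughout, $\operatorname{tr}Y^s$ is the sum of the $s$th powers of the eigenvalues of $Y$.

The left side of (3) is continuous and strictly decreasing in $s>0$. It is at most $g^2$ at $s=1$. It exceeds $1$ near $s=0$, since $G_\nu$ has rank at least two when $\nu$ charges two types. Hence (3) has a unique solution in $(0,1)$. The same trace function occurs in the coding exponent of a pure-state quantum channel (Burnashev & Holevo, 1998).

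### 3.3. Theoretical results: On the number of latents

We proceed in three steps: (1) count the latents for linear circuits; (2) vary the class of circuits; (3) allow nonlinear emissions. Assumptions 3.1 and 3.2 hold throughout.

**Theorem 3.3** (Latents for linear circuits)**.**

$$D_{\rm lin}(\varepsilon)\asymp\varepsilon^{-s/(1-s)},\qquad D_{\rm read}(\varepsilon)\asymp\varepsilon^{-s/(2-s)}.$$

*The upper bounds are attained with $\|\hat A\|\le g$. The lower bounds hold already for functionally feedforward circuits, meaning those with nilpotent $A$.*

The proof is in Appendix A. The key observation is that a clamp can spread variance over more directions but cannot increase the sum of the $s$th powers of the variances. A greedy procedure turns this into a reduced model with no logarithmic loss.

The worst case does not require tuned connectivity.

**Theorem 3.4** (Random rotational circuits)**.** *Let $A=gO$, where $O$ is a Haar-distributed $N\times N$ orthogonal matrix, and let $B$ be deterministic. Suppose that as $N\to\infty$:*

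- *the type frequencies converge to a vector $\nu$ that charges at least two types;*
- *$B^\top B\to\Gamma$, where $u^\top\Gamma u>0$ for some $u\in U$.*

*Then, for each $n$, the $n$th largest eigenvalue of $\operatorname{Cov}(m)$ converges in probability to a number $\lambda_n$, and*

$$\lambda_n\asymp n^{-1/s_\nu},\qquad\text{where }\operatorname{tr}(g^2G_\nu)^{s_\nu}=1.$$

*Here the constants also depend on $\nu$ and $\Gamma$.*

The proof is in Appendix B. We next compare classes of circuits.

**Theorem 3.5** (Dependence on memory time)**.**

1. *There are $0<\kappa_-\le\kappa_+<\infty$, depending only on $\pi$, such that $\varepsilon^{-\kappa_-}\lesssim D_{\rm sym}(\varepsilon)\lesssim\varepsilon^{-\kappa_+}$ for every $\tau\ge1$.*
2. *As $\tau\to\infty$, the exponent of $D_{\rm lin}$ satisfies $\kappa\sim\log\tau\big/\log\frac{2-p_*}{1-p_*}$.*
3. *Let $s'$ solve $\sum_u(g^2\pi(u))^{s'}=1$, and put $\kappa_{\rm nl}=s'/(1-s')$. Then $D_{\rm nl}(\varepsilon)\asymp\varepsilon^{-\kappa_{\rm nl}}$. As $\tau\to\infty$, $\kappa_{\rm nl}\sim\tfrac12\tau\operatorname{Ent}(\pi)$, where $\operatorname{Ent}$ is Shannon entropy in nats.*

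The proof is in Appendix C. A nonlinear circuit can split a trace at every step at no cost. A linear circuit can split a trace only by erasing part of it, so long-lived traces must branch rarely. In a symmetric circuit, a mode that loses little to the clamped neurons also receives little from them, which caps the exponent.

Finally, say that $D$ latents *suffice at smoothness $\beta\in\{1,2,\dots\}$* for a class of circuits if the following holds for some $L<\infty$. Every circuit in the class has a $D$-latent iSSM such that, almost surely, $\|\hat m\|\le1$ and $m=f(\hat m)$, where $f\in C^\beta(\mathbb R^D,\mathbb R^N)$ has derivatives of orders $0,\dots,\beta$ bounded by $L$.

**Theorem 3.6** (Threshold for smooth emissions)**.** *Let $U=\{0,1\}^M$, or let $U$ consist of $0$ and the $M$ single-channel patterns. Put $d=\beta\tau\log|U|$.*

1. *If $D>d+1$, then $D$ latents suffice at smoothness $\beta$ for all circuits, with one common pair $(\hat A,\hat B)$.*
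2. *If $D<d+1$, then they do not suffice, even for linear feedforward chains.*

The proof is in Appendix D. For noninteger $d$, the number of latents is thus exactly $\lceil d\rceil+1$. Since one $\hat A$ serves every circuit, a perfect fit to responses need not reveal anything about the dynamics when the emission may be non-injective.

*Remark* 3.7 (sparse $B$)*.* If only $k$ neurons of a linear circuit are ever stimulated, the clamp acts as a bounded additive input to those neurons. The response then lies within $O(g^T)$ of a subspace of dimension at most $kT$. By Lemma A.1, $O(k\log(1/\varepsilon))$ latents suffice. The power law therefore concerns stimulation of large populations.

## 4. Results

The examples below are evaluations of the formulas above.

### 4.1. Models of working memory

Suppose that one channel is on with probability $p$, and that $\nu$ gives weight $q$ to the clamped type. The eigenvalues $\gamma_1\ge\gamma_2$ of $G_\nu$ satisfy

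$$\gamma_1+\gamma_2=1-pq,\qquad\gamma_1\gamma_2=p(1-p)q(1-q).\tag{4}$$

For $p=1/2$, the exponents are approximately as follows.

| $\tau$ | Linear, $\kappa$ | Nonlinear, $\kappa_{\rm nl}$ |
|---|---|---|
| 10 | 1.2 | 3.5 |
| 100 | 2.6 | 34.7 |

Persistent activity has been attributed both to attractors (Seung, 1996) and to functionally feedforward networks (Goldman, 2009). For large $\tau$, Theorems 3.3 and 3.5 show that feedforward circuits can require polynomially more latents than any symmetric circuit with the same memory time.

### 4.2. Sequential and simultaneous stimulation

Divide a random rotational circuit into $M$ equal groups, one per channel, and fix $p\in(0,1)$.

- **Sequential.** With probability $p$, stimulate one uniformly chosen group. Then $G_\nu$ has one eigenvalue tending to $1$ and $M-1$ eigenvalues equal to $p/M^2$.
- **Simultaneous.** Stimulate each group independently with probability $p$. Then $G_\nu$ has one eigenvalue tending to $(1-p)^2$ and $M-1$ eigenvalues equal to $p(1-p)/M$.

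As $M\to\infty$, the spectral exponent $1/s_\nu$ tends to $2$ in the first design and to $1$ in the second, for every $g$.

## 5. Discussion

**Summary** The number of latents needed for a given accuracy can be bounded independently of the number of neurons. With affine emissions it follows a power law whose exponent separates symmetric, general linear and nonlinear circuits. With smooth emissions, a number proportional to the memory time gives exact reproduction.

**Limitations** First, we study approximation of responses, not estimation from finite data or single-trial variability. Second, stimulation is independent across time, and stability means contraction. Third, the constants depend on $\tau$ and $\pi$, so the asymptotic exponents may be visible only in large circuits. Finally, we have not determined the exact exponent for symmetric circuits or the boundary case $D=d+1$ of Theorem 3.6.

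## Impact Statement

This work is mathematical and uses no animal or human data.

## A. Proof of Theorem 3.3

We use the inequality of Rotfel'd (1969): for $Y,Y'\succeq0$ and $0<t\le1$,

$$\operatorname{tr}(Y+Y')^t\le\operatorname{tr}Y^t+\operatorname{tr}Y'^t.\tag{5}$$

We also use a consequence of the Eckart–Young theorem. Suppose that $n$ orthonormal coordinates of $m$ are orthogonal in $L^2$, each with second moment at least $\theta$. An affine image of $D$ latents lies in a subspace of dimension at most $D+1$, so

$$\mathbb E\|m-f(\hat m)\|^2\ge(n-D-1)\theta.\tag{6}$$

A *block system* is a Euclidean space $\bigoplus_{j=0}^JX_j$, with block projections $E_j$ and masks $P_u=\sum_j\chi_j(u)E_j$, together with linear maps $A,B$ such that $P_uBu=0$ for all $u\in U$. Its response is given by (2). Every linear circuit is a block system.

A *block subspace* is a subspace invariant under every $E_j$. The *block closure* $\sum_jE_jV$ of $V$ has dimension at most $(J+1)\dim V$.

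**Lemma A.1.**

1. *A block system takes the form (1) after appending $J$ disconnected coordinates with arbitrarily small inputs and making an orthogonal change of basis.*
2. *Let $\Pi$ be the orthogonal projection onto a block subspace of a linear circuit. Then $(\Pi A\Pi,\Pi B)$ is a block system on that subspace, and its response satisfies $\|m-\hat m\|_{L^2}\le(1-g)^{-1}\|m-\Pi m\|_{L^2}$.*

*Proof.* For each $j\ge1$, append to $X_j$ a coordinate whose input row is small and of type $j$. Now $E_jBu\ne0$ exactly when $\chi_j(u)=0$. Choose an orthonormal basis of $X_j$ with no member orthogonal to any of these finitely many nonzero vectors. Every coordinate of $X_j$ then has type $j$.

For part 2, $\Pi$ commutes with the masks. Hence $P_u\Pi Bu=0$ and $(\Pi m-\hat m)(\mathbf u)=\Pi P_{u_1}A(m-\hat m)(\sigma\mathbf u)$. It follows that $\|m-\hat m\|_{L^2}\le\|m-\Pi m\|_{L^2}+g\|m-\hat m\|_{L^2}$. ∎

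The next construction is the stopping tree of Tunstall (1967).

**Lemma A.2.** *Let $\mu_1,\dots,\mu_\ell\in(0,1)$ satisfy $\sum_i\mu_i^t=1$ for some $t>0$. For a word $w$, let $\mu_w$ be the product of the weights of its letters. For $0<\theta<1$, put*

$$I_\theta=\{w:\mu_w>\theta\},\qquad L_\theta=\{wi:w\in I_\theta,\ wi\notin I_\theta\}.$$

*Every infinite word has exactly one prefix in $L_\theta$. The weights in $L_\theta$ lie in $(\mu_{\min}\theta,\theta]$, and $|I_\theta|\le|L_\theta|\asymp\theta^{-t}$. Some $W_\theta\subseteq L_\theta$ with $|W_\theta|\gtrsim\theta^{-t}$ contains no word that is a proper prefix or suffix of another.*

*Proof.* The first two claims are immediate. Splitting a leaf preserves $\sum\mu_w^t$, so this sum equals $1$ over $L_\theta$. This gives the size of $L_\theta$. Also, $|L_\theta|=(\ell-1)|I_\theta|+1$ with $\ell\ge2$.

Cover $(\mu_{\min}\theta,\theta]$ by a bounded number of intervals $(\mu_{\max}a,a]$. Let $W_\theta$ consist of the leaves in the most populated interval. Extending a word at either end multiplies its weight by at most $\mu_{\max}$, and so removes it from that interval. ∎

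**Step 1: Centering.** Let $\bar m=\mathbb Em$. It is the unique solution of $\bar m=\mathbb E[P_u]A\bar m+B\,\mathbb Eu$. The vector $\xi(u)=P_uA\bar m+Bu-\bar m$ is centered, and

$$m-\bar m=\sum_{n\ge0}H_n\xi(u_{n+1}).$$

The terms are uncorrelated, because the oldest input in a product of two different terms enters only through $\xi$. Define

$$X=\mathbb E\,\xi\xi^\top,\qquad\Phi(Y)=\mathbb E[P_uAYA^\top P_u],\qquad\Phi^*(Y)=\mathbb E[A^\top P_uYP_uA].$$

Then $\operatorname{Cov}(m)=\sum_n\Phi^n(X)$. Moreover, $X$ has rank at most $|U|$ and trace $O(1)$.

**Step 2: One clamp.** For $v\ne0$, the matrix $\mathbb E[P_uvv^\top P_u]$ has the same nonzero eigenvalues as the kernel $\langle P_uv,P_{u'}v\rangle$ on $L^2(\pi)$. This kernel is $\|v\|^2G_\nu$ with $\nu_j=\|E_jv\|^2/\|v\|^2$. Since $\|A\|\le g$, equation (3) gives, for $\Theta\in\{\Phi,\Phi^*\}$,

$$\operatorname{tr}\Theta(vv^\top)^s\le\|v\|^{2s},\qquad\operatorname{tr}\Theta(vv^\top)\le g^2\|v\|^2.\tag{7}$$

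**Step 3: Greedy selection.** We use a matrix analogue of the push procedure of Andersen et al. (2006). Start with $R\succeq0$ satisfying $\operatorname{tr}R^s\le K$. A *push* takes a leading eigenvector $v$, scaled so that $\|v\|^2=\|R\|$, and sets

$$R\leftarrow R-vv^\top+\Theta(vv^\top).$$

Removing $vv^\top$ lowers $\operatorname{tr}R^s$ by exactly $\|v\|^{2s}$. By (5) and (7), a push therefore never increases $\operatorname{tr}R^s$.

Put $\theta_k=(K2^{-k})^\alpha$, so that initially $\|R\|\le\theta_0$. In stage $k\ge1$, push until $\|R\|\le\theta_k$. Whenever this bound holds,

$$\operatorname{tr}R\le K\theta_k^{1-s}=2^k\theta_k.$$

Each push in stage $k$ lowers the trace by at least $(1-g^2)\theta_k$. The stage therefore contains at most $2^{k-1+\alpha}/(1-g^2)$ pushes. For $K=O(1)$, after $O(2^k)$ pushes in total we have

$$\|R\|\lesssim2^{-k\alpha},\qquad\operatorname{tr}R\lesssim2^{k(1-\alpha)}.\tag{8}$$

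Run this procedure with $\Phi$ starting from $X$, and with $\Phi^*$ starting from $cc^\top$. Call the final matrices $R$ and $R^*$.

**Step 4: Upper bounds.** Let $V$ be the block closure of the span of $\bar m$, the columns of $B$, and all pushed vectors. Let $\Pi$ project onto the block closure of $V+AV+A^\top V$. Its rank is $O(2^k)$.

Put $\hat A=\Pi A\Pi$. Then $\hat Av=Av$ and $\hat A^\top v=A^\top v$ for all $v\in V$. Also $\Pi B=B$, so the reduced system has the same $\bar m$ and $\xi$.

Let $\hat H_n$ be the product in (2) formed with $\hat A$, and let $\Delta_n=H_n-\hat H_n$. Then $\Delta_0=0$ and $\|\Delta_n\|\le2g^n$. Define

$$\mathcal Q(Y,Y')=\sum_n\mathbb E\operatorname{tr}(Y\Delta_nY'\Delta_n^\top).$$

For positive semidefinite arguments, $\mathcal Q(Y,Y')\lesssim\|Y\|\operatorname{tr}Y'$. By Step 1, the population error is $\mathcal Q(I,X)$ and the readout error is $\mathcal Q(cc^\top,X)$.

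For $v\in V$ we also have $P_uv\in V$, so

$$\Delta_{n+1}v=\Delta_nP_{u_{n+1}}Av,\qquad v^\top\Delta_{n+1}(\mathbf u)=v^\top P_{u_1}A\,\Delta_n(\sigma\mathbf u).$$

Independence of the inputs now gives

$$\mathcal Q(Y,vv^\top)=\mathcal Q(Y,\Phi(vv^\top)),\qquad\mathcal Q(vv^\top,Y')=\mathcal Q(\Phi^*(vv^\top),Y').$$

Thus none of the pushes changes $\mathcal Q$. By (8),

$$\mathcal Q(I,X)=\mathcal Q(I,R)\lesssim2^{k(1-\alpha)},\qquad\mathcal Q(cc^\top,X)=\mathcal Q(R^*,R)\lesssim2^{k(1-2\alpha)}.$$

Lemma A.1 converts the reduced system into an iSSM. Hence $D$ latents achieve errors $O(D^{1-\alpha})$ and $O(D^{1-2\alpha})$ respectively.

**Step 5: An extremal circuit.** Let $\nu$ attain the maximum in (3), and let $\mu_1,\dots,\mu_\ell$ be the positive eigenvalues of $g^2G_\nu$. A *cell* is a copy of $\mathbb R^{J+1}$ with one coordinate of each type. In a cell, put $a=(\sqrt{\nu_j})_j$. A singular value decomposition gives

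$$gP_ua=\sum_i\sqrt{\mu_i}\,e_i(u)\,h_i,\tag{9}$$

where the $e_i\in L^2(\pi)$ are orthonormal and so are the $h_i\in\mathbb R^{J+1}$.

Take $I_\theta,L_\theta,W_\theta$ from Lemma A.2 with $t=s$. Let $b(u)$ be half of a coordinate of $u$ that is not identically zero on $U$. Form the orthogonal sum of the following spaces:

- A source coordinate $x_\emptyset$ of type $\mathbf 1\{b=0\}$. We set $Bu=b(u)x_\emptyset$.
- A readout coordinate $c=x'_\emptyset$ of type $\chi_0$.
- Two cells for each $w\in I_\theta$. In the first, denote $a,h_i$ by $a_w,x_{wi}$. In the second, denote them by $a'_w,x'_{wi}$.

Define

$$A=g\sum_{w\in I_\theta}a_wx_w^\top+g\sum_{w\in W_\theta}x'_wx_w^\top+g\sum_{w\in I_\theta}x'_wa_w'^\top.$$

The left factors are orthonormal, as are the right factors, so $\|A\|=g$. Activity moves outward through the first tree and inward through the second, so $A$ is nilpotent. Lemma A.1 turns this system into a circuit satisfying Assumption 3.2.

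By (9), $A^\top P_ux_{wi}=\sqrt{\mu_i}e_i(u)x_w$. For $w=w_1\cdots w_n$, induction gives

$$x_w^\top m=\sqrt{\mu_w}\,\phi_w,\qquad\phi_w=e_{w_n}(u_1)\cdots e_{w_1}(u_n)\,b(u_{n+1}).\tag{10}$$

The functions $\phi_w$, $w\in W_\theta$, are orthogonal because $W_\theta$ is suffix-free. Choose $\theta\asymp D^{-\alpha}$ so that $|W_\theta|\ge2(D+1)$. Then (6) gives population error $\gtrsim D\theta\asymp D^{1-\alpha}$.

**Step 6: The readout lower bound.** Put $y_v=x_v'^\top Am$. For $v\in I_\theta$, equation (9) gives

$$y_v(\mathbf u)=\sum_i\sqrt{\mu_i}\,e_i(u_1)\,y_{vi}(\sigma\mathbf u).$$

On $W_\theta$ we have $y_v=g\sqrt{\mu_v}\phi_v$, and on the other leaves $y_v=0$. Since $c^\top m(\mathbf u)=y_\emptyset(\sigma\mathbf u)$,

$$c^\top m=g\sum_{v\in W_\theta}\mu_v\psi_{vv},\qquad\psi_{vw}=\Big(\prod_{i=1}^{|v|}e_{v_i}(u_{i+1})\Big)\phi_w(\sigma^{|v|+1}\mathbf u).$$

The $\psi_{vw}$, for $v,w\in W_\theta$, have norm $\|b\|_{L^2}$. They are orthogonal because $W_\theta$ is both prefix-free and suffix-free.

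For any iSSM with affine $f$, the output $f(\hat m(\mathbf u))$ is affine in $\hat m(\sigma^{|v|+1}\mathbf u)$, with coefficients depending only on $u_1,\dots,u_{|v|+1}$. Integrating out those inputs gives $\langle f(\hat m),\psi_{vw}\rangle=\langle\zeta_v,\phi_w\rangle$ for some $\zeta_v\in\operatorname{span}(1,\hat m_1,\dots,\hat m_D)$.

The coefficient matrix of the model therefore has rank at most $D+1$. That of $c^\top m$ is diagonal with entries $\gtrsim\theta$. Bessel's inequality and Eckart–Young give readout error $\gtrsim D\theta^2\asymp D^{1-2\alpha}$. Solving the two error rates for $D$ proves the theorem. ∎

## B. Proof of Theorem 3.4

**Step 1: Limiting inner products.** Call $E_{j_1}O\cdots E_{j_n}OBu$, with $u\in U$, a vector of level $n$. Let $Y_n$ be the span of the vectors of lower level. We claim that, in probability:

- (a) the projection of each level-$n$ vector onto $Y_n$ tends to zero;
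- (b) $\langle E_jOv,E_{j'}Ov'\rangle-\mathbf 1\{j=j'\}\nu_j\langle v,v'\rangle\to0$ for all $v,v'$ of level $n$.

Claim (a) is trivial for $n=0$. Assume it for $n$, and reveal the images under $O$ of the vectors of level below $n$, one level at a time. This determines $Y_{n+1}$. By Haar invariance, $O$ is conditionally a uniform isometry from $Y_n^\perp$ onto $(OY_n)^\perp$. This is the conditioning argument used by Rangan et al. (2019).

By (a), $Ov$ is within $o(1)$ of a conditionally uniform vector on a sphere in a subspace of bounded codimension. Hence $\|E_jOv\|^2-\nu_j\|v\|^2\to0$. The same holds for $v+v'$, and polarization gives (b). The projection of $Ov$ onto the already determined, bounded-dimensional space $E_jY_{n+1}$ also tends to zero. This gives (a) for $n+1$.

**Step 2: The limiting kernel.** Expand each mask in (2) as $\sum_j\chi_j(u)E_j$. Step 1 and the uniform geometric tail of (2) show that $\langle m(\mathbf u),m(\mathbf u')\rangle$ converges in probability, uniformly over histories, to

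$$\sum_{n\ge0}\Big(\prod_{i=1}^ng^2G_\nu(u_i,u_i')\Big)u_{n+1}^\top\Gamma u'_{n+1}.$$

The corresponding operators on $L^2(\pi^{\mathbb N})$ converge in norm to a compact operator $\mathcal K\succeq0$. The nonzero eigenvalues of $\operatorname{Cov}(m)$ are those of the finite-$N$ operator compressed to centered functions. They therefore converge to those of the compression of $\mathcal K$. The compression has codimension one, so by interlacing it suffices to study $\mathcal K$.

**Step 3: Counting eigenvalues.** We follow the renewal argument of Kigami & Lapidus (1993). Separating the most recent input gives

$$\mathcal K=\mathcal K_0+g^2G_\nu\otimes\mathcal K,$$

where $\otimes$ is the tensor product and $\mathcal K_0\succeq0$ is nonzero with rank at most $M$. Let $\mathcal N(z)$ count the eigenvalues of $\mathcal K$ above $z$, and let $\mu_i$ be the positive eigenvalues of $g^2G_\nu$. Then

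$$0\le\mathcal N(z)-\sum_i\mathcal N(z/\mu_i)\le M.$$

Iterating along the tree of Lemma A.2, with $t=s_\nu$, gives

$$0\le\mathcal N(z)-\sum_{w\in L_\theta}\mathcal N(z/\mu_w)\le M|I_\theta|.$$

Let $z$ be small. With $\theta=z/\|\mathcal K\|$, every summand is zero. With $\theta=z/(\mu_{\min}\|\mathcal K\|)$, every summand is at least one. Thus $\mathcal N(z)\asymp z^{-s_\nu}$, which is the claim. ∎

## C. Proof of Theorem 3.5

**Step 1: Symmetric circuits, upper bound.** Write $\bar P=\mathbb EP_u$ and $Z_u=P_u-\bar P$. Let $E=I-E_0$ project onto the stimulated neurons. Then $\Phi=\Phi_0+\Phi_1$, where

$$\Phi_0(Y)=\bar PAYA\bar P,\qquad\Phi_1(Y)=\mathbb E[Z_uAYAZ_u].$$

Put $\Psi=\sum_{n\ge0}\Phi_1\Phi_0^n$. Regrouping positive semidefinite terms gives

$$\operatorname{Cov}(m)=\sum_{n\ge0}\sum_{k\ge0}\Phi_0^n\Psi^k(X).\tag{11}$$

Both $X$ and every output of $\Psi$ are supported on the range of $E$, since $Z_u=EZ_u$ and $\xi(u)=Z_uA\bar m+B(u-\mathbb Eu)$.

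Fix a unit vector $v$ in that range, and let $w_n=A(\bar PA)^nv$. The $n$th term of $\Psi(vv^\top)$ has rank at most $|U|$ and trace $t_n=w_n^\top\bar P(I-\bar P)w_n$. We bound these traces in two ways.

First, $\bar P(I-\bar P)\preceq\frac12(I-\bar P^2)$ and $\|w_{n+1}\|\le\|\bar Pw_n\|$. Hence $t_n\le\frac12(\|w_n\|^2-\|w_{n+1}\|^2)$, and $\sum_nt_n\le1/2$.

Second, the symmetric matrix $S=\bar P^{1/2}A\bar P^{1/2}$ satisfies $I-S^2\succeq I-\bar P\succeq p_*E$. Thus $\|E(I-S^2)^{-1/2}\|^2\le1/p_*$, and

$$\|ES^{n+1}E\|\le\frac1{p_*}\max_{|\lambda|\le1}(1-\lambda^2)|\lambda|^{n+1}\le\frac2{p_*(n+1)}.$$

Now $w_n=\bar P^{-1/2}S^{n+1}\bar P^{-1/2}v$, and $\bar P\succeq\pi(0)I$ commutes with $E$. So $t_n\le\|Ew_n\|^2\le C(n+1)^{-2}$, with $C$ depending only on $\pi$.

By (5), $\operatorname{tr}\Psi(vv^\top)^{3/4}\le C_1$, where $C_1$ also depends only on $\pi$. For $s_0=1-\eta/4$, Hölder's inequality gives

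$$\operatorname{tr}\Psi(vv^\top)^{s_0}\le C_1^\eta2^{\eta-1}.$$

Choose $\eta\in(0,1)$, independently of $g$, so that this is at most $3/4$. By spectral decomposition and (5), $\operatorname{tr}\Psi(Y)^{s_0}\le\frac34\operatorname{tr}Y^{s_0}$ for every $Y\succeq0$ supported on the range of $E$.

Applying (5) to (11) yields

$$\operatorname{tr}\operatorname{Cov}(m)^{s_0}\le\frac{4\operatorname{tr}X^{s_0}}{1-g^{2s_0}}\lesssim1.$$

The eigenvalues beyond the first $D$ therefore sum to $O(D^{1-1/s_0})$. Apply Lemma A.1 to the block closure of the span of $\bar m$ and the leading $D$ eigenvectors. This gives $\kappa_+=s_0/(1-s_0)$.

**Step 2: Symmetric circuits, lower bound.** The classes grow with $\tau$, so it suffices to take $\tau=1$. In Step 5 of Appendix A, replace $I_\theta$ by the set of all words of length below $T$, and keep only the source and the first tree. Put $A_0=g\sum_wa_wx_w^\top$ and $A=(A_0+A_0^\top)/2$.

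Assign depth $0$ to the source and depth $|w|+1$ to cell $w$. Masks preserve depth, $A_0$ raises it by one, and $A_0^\top$ lowers it by one. For $|w|=T$, the terms $n<T$ of (2) thus contribute nothing to $x_w^\top m$. The term $n=T$ contributes $2^{-T}\sqrt{\mu_w}\phi_w$, as in (10). There are at least $2^T$ such functions, and they are orthogonal.

For an integer $K\ge3$, condition on $u_{T+2}=\dots=u_{KT}=0$. This event has probability at least $\pi(0)^{KT}$ and is independent of the $\phi_w$. On it, the terms $n>T$ have total norm at most $g^{KT}/(1-g)$.

Fix $K$ so large that this norm is at most half of $\|b\|_{L^2}(\mu_{\min}/4)^{T/2}$ for all $T\ge1$. If $D+1<2^T$, then (6) and the triangle inequality bound the error below by

$$\tfrac14\|b\|_{L^2}^2\big(\pi(0)^K\mu_{\min}/4\big)^T.$$

With $T=\lceil\log_2(D+2)\rceil$, this is at least a constant times a fixed negative power of $D$. Part 1 follows.

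**Step 3: The linear exponent.** Put $\Lambda=(2-p_*)/(1-p_*)$. We test (3) at $t=1-c/\log\tau$, where $c>0$ is fixed.

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $G_\nu$, and let $\rho=\sum_{i\ge2}\gamma_i$. We have $\operatorname{tr}G_\nu=1-\sum_j\nu_jp_j$. Testing on the constant function gives $\gamma_1\ge\sum_j\nu_j(1-p_j)^2$. Therefore

$$\rho\le(1-p_*)\sum_j\nu_jp_j,\qquad1-\gamma_1=\rho+\sum_j\nu_jp_j\ge\Lambda\rho.$$

Suppose $c<\log\Lambda$. Choose $\eta>0$ with $e^{c(1+\eta)}<\Lambda$, and put $\theta=\tau^{-1-\eta}$. Use $\gamma_1^t\le1-t(1-\gamma_1)$, together with $\gamma_i^t\le\theta^{t-1}\gamma_i+\theta^t$ for $i\ge2$. For large $\tau$, uniformly in $\nu$,

$$\operatorname{tr}G_\nu^t\le1+(e^{c(1+\eta)}-t\Lambda)\rho+|U|\theta^t\le1+|U|\Lambda\tau^{-1-\eta}<e^{2t/\tau}.$$

Hence $s<t$.

Suppose $c>\log\Lambda$. Choose $\eta\in(0,1)$ with $e^{c(1-\eta)}>\Lambda$. Let $\nu$ put mass $q=\tau^{-1+\eta}$ on a type with $p_j=p_*$ and the rest on $\chi_0$. The identities (4) hold with $p=p_*$, so

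$$\gamma_2\sim p_*(1-p_*)q,\qquad1-\gamma_1\sim\Lambda\gamma_2,\qquad\gamma_2^{t-1}\to e^{c(1-\eta)}.$$

For some $c'>0$ and all large $\tau$, it follows that $\operatorname{tr}G_\nu^t\ge\gamma_1+\gamma_2^t\ge1+c'q>e^{2t/\tau}$. Hence $s>t$.

Together these show that $(1-s)\log\tau\to\log\Lambda$, which proves part 2.

**Step 4: Nonlinear circuits, upper bound.** Apply Lemma A.2 with alphabet $U$, weights $\mu_u=g^2\pi(u)$ and $t=s'$. Let $\mathbf 1_w$ indicate that the history begins with $w$, and write $w\mathbf 0$ for $w$ followed by zeros.

If two histories agree in their first $n$ entries, their responses differ by at most $2g^n/(1-g)$. Thus $\sum_{w\in L_\theta}m(w\mathbf 0)\mathbf 1_w$ has mean squared error

$$\lesssim\sum_{w\in L_\theta}\mu_w\lesssim\theta^{1-s'}.$$

It remains to compute the indicators with $O(\theta^{-s'})$ latents. The set $I'=I_{\mu_{\min}\theta}$ has this size, contains $L_\theta$, and is closed under deleting the first letter.

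The types span all functions on $U$, because they include every product of factors $1-u^{(k)}$, where $u^{(k)}$ is the $k$th coordinate of $u$. We can therefore write $\mathbf 1\{u=a\}=\sum_jc_{aj}\chi_j(u)$.

Choose a channel $k$ that is sometimes on. Introduce a latent with update $z\leftarrow(1-u^{(k)})z+u^{(k)}$. Its series converges to $1$ in mean square. For $w\in I'$ and $0\le j\le J$, introduce a latent of type $j$ with update $z_{j,w}\leftarrow\chi_j(u)y_w$, where the linear forms $y_w$ are

$$y_\emptyset=z,\qquad y_{aw}=\sum_jc_{aj}z_{j,w}.$$

These latents form a finite feedforward block system driven by $z$, so their series converge too. Induction on $|w|$ gives $y_w=\mathbf 1_w$ almost surely. Lemma A.1 converts the system to an iSSM, whose error is $O(D^{1-1/s'})$.

**Step 5: Nonlinear circuits, lower bound.** Let $T$ be the maximal length in $L_\theta$. Take orthonormal vectors $\delta_w$ for $1\le|w|\le T$, and define

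$$z(\mathbf u)=\eta\sum_{n=1}^Tg^n(\delta_{u_1\cdots u_n}-\delta_{0^n}),\qquad m(\mathbf u)=\big(r^\top u_1,\ z(\sigma\mathbf u)\big),$$

where $r=(2^{-1},\dots,2^{-M})$. Put $Bu=(r^\top u,0)$ and $F(m(\mathbf u))=(0,z(\mathbf u))$.

If $\mathbf u$ and $\mathbf u'$ first differ at lag $k$, then

$$\|z(\mathbf u)-z(\mathbf u')\|^2=2\eta^2\sum_{n=k}^Tg^{2n}.$$

For $k\ge2$, this is at most $g^2\|z(\sigma\mathbf u)-z(\sigma\mathbf u')\|^2$. For $k=1$, it is at most $g^2|r^\top(u_1-u_1')|^2$ once $\eta>0$ is small enough, independently of $T$. So $F$ is well defined and $g$-Lipschitz on the range of $m$, and $F(0)=0$.

By Kirszbraun's theorem, a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. We obtain a circuit with response $m$.

For every $w\in L_\theta$ other than the all-zero word, the coordinate of $m$ along $\delta_w$ is $\eta g^{|w|}\mathbf 1_w(\sigma\mathbf u)$. These functions have disjoint supports and second moments $\eta^2\mu_w$. With a suitable $\theta\asymp D^{-1/s'}$, inequality (6) gives error $\gtrsim D^{1-1/s'}$.

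Finally, the equation for $s'$ can be written as

$$\kappa_{\rm nl}=\frac\tau2\cdot\frac{\log\sum_u\pi(u)^{s'}}{1-s'}.$$

As $\tau\to\infty$ we have $s'\to1$, and the last factor tends to $\operatorname{Ent}(\pi)$. ∎

## D. Proof of Theorem 3.6

**Step 1: Encoding the history.** We combine a cyclic reservoir (Rodan & Tiňo, 2011) with a fractal code for the past (Tiňo & Dorffner, 2001). In both designs, some $r$ makes $u\mapsto r^\top u$ a bijection from $U$ onto $\{0,\dots,|U|-1\}$.

Put $n=D-1>d$. Then $g^{n/\beta}<1/|U|$, so we can choose $\rho>g^{1/\beta}$ with $|U|\rho^n<1$.

Use one latent with input $r^\top u$ and no incoming connections. Feed it into the first coordinate $e$ of $n$ unstimulated latents with dynamics $\rho S$, where $S$ is the cyclic shift. Then

$$\hat m(\mathbf u)=\Big(r^\top u_1,\ \sum_{i\ge0}\rho^i(r^\top u_{i+2})S^ie\Big).$$

If two histories first differ at lag $k\ge2$, their coordinates along $S^{k-2}e$ differ by at least

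$$\rho^{k-2}\Big(1-\frac{(|U|-1)\rho^n}{1-\rho^n}\Big)=\rho^{k-2}\,\frac{1-|U|\rho^n}{1-\rho^n}.$$

If they differ at lag $1$, their first coordinates differ by at least $1$. Let $C_w$ be the image under $\hat m$ of the histories that begin with $w$. The sets $C_w$ with $|w|=k$ are thus separated by $c\rho^k$ for a fixed $c>0$.

**Step 2: Building the emission.** Convolve the indicator of the $c\rho^k/6$-neighborhood of $C_w$ with a mollifier of radius $c\rho^k/6$. The resulting function $\varphi_w$ equals $1$ on $C_w$, and its derivatives through order $\beta$ are $O(\rho^{-\beta k})$. For fixed $k$, the supports are disjoint.

Let $w^-$ be $w$ without its last letter, and define

$$f=\sum_{k\ge1}\sum_{|w|=k}\big(m(w\mathbf 0)-m(w^-\mathbf 0)\big)\varphi_w.$$

The $k$th inner sum has $C^\beta$ norm $O(g^k\rho^{-\beta k})$. These norms are summable, uniformly over circuits. At the point $\hat m(\mathbf u)$, the series telescopes to $m(\mathbf u)$. Rescaling the latents by a fixed factor gives $\|\hat m\|\le1$ and proves part 1.

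**Step 3: The lower bound.** We count sign patterns, in the manner of Warren (1968). Consider the linear feedforward chain with response

$$m_i(\mathbf u)=g^i\,r^\top u_{i+1}/|U|,\qquad0\le i\le T.$$

Suppose that a $D$-latent iSSM reproduces it with smoothness bound $L$. Since $m$ is not constant, $\hat Bu^*\ne0$ for some $u^*\in U$. On histories with $u_1=u^*$, at least one latent is clamped to a fixed value. Hence $\hat m$ lies in the intersection of a hyperplane with the unit ball.

Define $h$ by $Lh^\beta=g^T/(3|U|)$. For large $T$, this intersection is covered by $O(h^{-(D-1)})$ balls of radius $h$. On each ball, replace $f_i$ by its Taylor polynomial $Q_i$ of degree $\beta-1$ at the center. Then $|U|g^{-i}Q_i(\hat m)$ is within $1/3$ of the integer $r^\top u_{i+1}$.

Within one ball, the word $(u_2,\dots,u_{T+1})$ is therefore determined by the strict signs of at most $T|U|$ polynomials of degree below $\beta$, obtained by subtracting half-integers. These are affine functions of at most $K=\binom{D+\beta}{D}$ monomials. An arrangement of $T|U|$ hyperplanes in $\mathbb R^K$ has at most $(T|U|+1)^K$ regions.

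All $|U|^T$ words occur with positive probability, so

$$|U|^T\le C\,g^{-T(D-1)/\beta}\,(T|U|+1)^K,$$

where $C$ does not depend on $T$. Letting $T\to\infty$ gives $D-1\ge\beta\tau\log|U|=d$, which proves part 2. ∎
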